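# What pairwise comparisons reveal about the RBM choice model

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted Boltzmann machine (RBM) choice model describes how additional items change a choice between two items. We ask how much of this dependence is revealed by choices in which no third item appears. We show that pairwise choice probabilities are invariant under a Möbius transformation of each hidden unit, and that these transformations can reverse the similarity, attraction, and compromise effects. With $K$ hidden units and at least $4K+3$ items, this is the only ambiguity for almost every parameter. With at most $4K+1$ items, it is not. We then show that one further choice set removes the ambiguity if and only if it contains at least $3K+2$ items. Consequently, fewer than $(2K+2)n$ pairs and one small choice set determine the choice probabilities for all subsets of $n$ items.

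## 1 Introduction

A person's choice between two items often depends on what else is offered. Osogami and Otsuka [9] introduced the RBM choice model to capture this dependence. They proved that a single hidden unit can produce the similarity effect, the attraction effect, or the compromise effect over a wide range of strengths. Their experiments also indicate that a trained model can predict choices from a set that was withheld in training.

However, their analysis does not tell us which choice sets must be observed for such a prediction to be possible. We study the extreme case of pairwise comparisons, in which none of the three effects can be seen. Pairs might still be informative, because the weights that govern large choice sets also govern pairs. *Do pairwise comparisons determine the context effects of an RBM choice model? If not, exactly what is missing?*

Our first contribution is a symmetry. Each hidden unit has a three-parameter family of deformations that preserve every pairwise choice probability. See Section 2, and Section 4 for an example.

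Our second contribution is a proof that, for almost every parameter, nothing else is missing once there are $4K+3$ items, where $K$ is the number of hidden units. This number is within one of the best possible. We also find the dimension of the pairwise model for all numbers of items and hidden units.

Our third contribution is the exact size, $3K+2$, of a single additional choice set that supplies the missing information. This gives uniqueness of the parameters from a number of choice sets that is linear in the number of items. In comparison, the closest result for conditional RBMs [6] gives finitely many candidates from exponentially many inputs. The second and third contributions are presented in Section 3.

## 2 Pairwise choice with a restricted Boltzmann machine

Let $\mathcal I$ be a set of $n\ge2$ items, and let $K\ge1$. In the model of [9], the probability $p(A|\mathcal X)$ of selecting $A$ from $\mathcal X\subseteq\mathcal I$ is proportional, over $A\in\mathcal X$, to

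$$\lambda(A|\mathcal X)=e^{b_A}\prod_{k=1}^K\Big(1+\exp\Big(U_A^k+\sum_{Y\in\mathcal X}T_Y^k\Big)\Big). \tag{1}$$

We use the coordinates

$$x_A^k=-e^{-T_A^k-U_A^k},\qquad y_A^k=e^{T_A^k},\qquad w_A=e^{b_A+\sum_k(T_A^k+U_A^k)}.$$

The parameter $\theta=(w,x,y)$ ranges over the open set $\Theta\subset\mathbb R^{(2K+1)n}$ defined by $w_A>0$ and $x_A^k<0<y_A^k$. We write $\theta_A$ for the $2K+1$ coordinates of item $A$, and $y^k_{\mathcal Y}=\prod_{Y\in\mathcal Y}y_Y^k$. Then (1) becomes

$$\lambda(A|\mathcal X)=w_A\prod_k\big(y^k_{\mathcal X\setminus\{A\}}-x_A^k\big), \tag{2}$$

and the pairwise odds are

$$R_{AB}\equiv\frac{p(A|\{A,B\})}{p(B|\{A,B\})}=\frac{w_A}{w_B}\prod_k\frac{y_B^k-x_A^k}{y_A^k-x_B^k}. \tag{3}$$

Two parameters *agree* on a choice set if they give it the same choice probabilities. A Möbius map is a function $g(z)=(\alpha z+\beta)/(\gamma z+\delta)$ with real coefficients and $\alpha\delta\ne\beta\gamma$. It satisfies

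$$(g(y)-g(x))^2=g'(x)\,g'(y)\,(y-x)^2. \tag{4}$$

**Definition 1.** *Parameters $\theta,\hat\theta\in\Theta$ are Möbius equivalent if, after permuting the hidden units of $\hat\theta$, there are $c>0$ and Möbius maps $g_1,\dots,g_K$ such that, for all $A$ and $k$,*

$$\hat x_A^k=g_k(x_A^k),\qquad \hat y_A^k=g_k(y_A^k),\qquad \hat w_A=c\,w_A\prod_k\left|\frac{g_k'(y_A^k)}{g_k'(x_A^k)}\right|^{1/2}. \tag{5}$$

*They are trivially equivalent if each $g_k(z)$ can be taken to be $z$ or $1/z$.*

Both are equivalence relations, by the chain rule. The map $1/z$ exchanges the two states of a hidden unit.

**Lemma 1.** *Möbius equivalent parameters agree on all pairs. Trivially equivalent parameters agree on all choice sets.*

*Proof.* By (4), the $k$-th fraction in the product (3) is multiplied by

$$\left|\frac{g_k'(y_B^k)\,g_k'(x_A^k)}{g_k'(y_A^k)\,g_k'(x_B^k)}\right|^{1/2}.$$

The change in $w_A/w_B$ cancels this factor. For $g_k(z)=1/z$, direct substitution shows that (2) is divided by $y^k_{\mathcal X}$, which does not depend on $A$. ∎

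## 3 Identifiability of the RBM choice model

We now study whether Lemma 1 accounts for everything that pairs fail to reveal. "Almost every" refers to Lebesgue measure and restricts only the true parameter $\theta$. A competing parameter may be any point of $\Theta$. All results in this section are proved in Appendix B.

The transformations (5) have $3K+1$ degrees of freedom, which leaves

$$d_n\equiv(2K+1)n-3K-1.$$

We have $d_n>\binom n2$ for $2\le n\le4K+1$, and $d_n<\binom n2$ for $n\ge4K+2$.

**Theorem 1.** *The set of attainable vectors of pairwise choice probabilities has dimension $\min\{\binom n2,d_n\}$. For almost every $\theta$, the parameters that agree with $\theta$ on all pairs form infinitely many Möbius classes if $n\le4K+1$, and finitely many if $n\ge4K+2$.*

In particular, the model imposes equality constraints on pairwise data exactly when $n\ge4K+2$. One more item turns finiteness into uniqueness.

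**Theorem 2.** *Let $n\ge4K+3$. For almost every $\theta$, a parameter agrees with $\theta$ on all pairs if and only if it is Möbius equivalent to $\theta$.*

Pairs thus separate the hidden units from each other and leave exactly three numbers unknown for each unit, however many items there are. We next ask how these numbers can be obtained.

**Definition 2.** *A family of choice sets identifies the model if, for almost every $\theta$, every parameter that agrees with $\theta$ on the family is trivially equivalent to $\theta$.*

By Lemma 1, such a family determines all choice probabilities, and hence every strength defined in [9].

**Theorem 3.** *Let $n\ge4K+3$, and let $\mathcal Z$ be a choice set. The pairs together with $\mathcal Z$ identify the model if and only if $|\mathcal Z|\ge3K+2$.*

For example, the pairwise comparisons and the shares in the full market $\mathcal Z=\mathcal I$ suffice. A set of size $3K+1$ gives as many equations as there are unknowns, but uniqueness then fails on an open set of parameters.

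When $n$ is large, most pairs can be omitted.

**Corollary 1.** *For $n\ge4K+3$, the model is identified by a family of $(2K+2)n-4K-3$ pairs and one choice set of size $3K+2$.*

This family provides $(2K+2)n-K-2$ odds. Counting dimensions shows that any identifying family must provide at least $(2K+1)n-1$.

The Möbius symmetry is specific to pairs. For any larger size $m$, only one number per unit is lost. It corresponds to the *shift* $T_A^k\mapsto T_A^k+s_k$, $U_A^k\mapsto U_A^k-ms_k$, which preserves (1) when $|\mathcal X|=m$.

**Corollary 2.** *Let $m\ge3$ and $n\ge4K+m+1$. For almost every $\theta$, the choice sets of size $m$ determine $\theta$ up to trivial equivalence and shifts.*

Finally, exceptional parameters can behave quite differently from typical ones.

**Proposition 1.** *For $n\ge2K+2$, there are two parameters that agree on all choice sets of size at most $2K+1$ but disagree on one of size $2K+2$.*

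## 4 Numerical example

We illustrate that the numbers missed by pairs can decide the direction of the context effects. Let $K=1$, $w_A=w_B=w_C=1$, and

$$(x_A,y_A)=(x_B,y_B)=(t-3,\ t),\qquad (x_C,y_C)=(t-13,\ t+10),\qquad 0<t<3.$$

These parameters are Möbius equivalent through translations, and every pairwise choice probability is $1/2$. In $\mathcal X=\{A,B,C\}$, the rate of $C$ is $t^2-t+13$, and the rates of $A$ and $B$ are $t^2+9t+3$. The strengths in Definitions 1–3 of [9] are as follows. An effect is present when its strength exceeds one.

| $t$ | Share of $C$ in $\mathcal X$ | $\psi^{(\rm sim)}_{A,C,B,\{A,C\}}$ | $\psi^{(\rm att)}_{C,B,\{A,C\}}$ | $\psi^{(\rm com)}_{A,B,C,\mathcal X}$ |
|---|---|---|---|---|
| 0.1 | 0.62 | 3.30 | 1.25 | 1.54 |
| 1 | 0.33 | 1.00 | 0.67 | 1.00 |
| 2 | 0.23 | 0.60 | 0.46 | 0.75 |

At $t=0.1$, all three effects favor $C$. At $t=1$, the choices are those of a multinomial logit model. At $t=2$, the context works against $C$. No amount of pairwise data distinguishes these cases.

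## 5 Related work

Cueto, Morton, and Sturmfels [4] and Montúfar and Morton [7] showed that binary RBMs have the expected dimension. Montúfar, Ay, and Ghazi-Zahedi [6] proved a corresponding result for most conditional RBMs, which gives generic identifiability up to finitely many candidates. Oneto and Vannieuwenhoven [8] study uniqueness of the tensor decompositions underlying RBMs. These results use the full joint or conditional distribution. They do not cover pairwise choice, where Theorem 1 shows that $3K$ further dimensions are lost even for large $n$. As in [4, 7], we compute the rank of a Jacobian by passing to a limit. Our limit is patterned on the classical decomposition of a complete graph into double stars.

The closest work on choice is by Seshadri, Peysakhovich, and Ugander [10]. They consider a model whose log rates are linear in the choice set. They show that all choice sets of two suitable sizes identify it, and that sets of a single size do not. For the nonlinear rates (1), Theorem 2 and Corollary 2 determine the entire ambiguity left by a single size.

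Our problem also resembles graph rigidity, with (3) in place of distance. Cruickshank et al. [3] develop this viewpoint for polynomial measurements with affine symmetries. Our finiteness argument follows Asimow and Roth [1]. The idea of deleting one item to pass from finiteness to uniqueness comes from Tanigawa's theorem that vertex-redundantly rigid graphs are globally rigid [11]. To separate the hidden units, we use simultaneous diagonalization, a standard tool for tensor decomposition [5].

## 6 Conclusion

With enough items, pairwise comparisons determine a typical RBM choice model up to one Möbius map per hidden unit, and one set of $3K+2$ items determines the rest. This gives a formal basis for the generalization to unseen choice sets observed in [9].

For $n=4K+2$, we have proved finiteness but have not decided uniqueness. Our results also concern exact choice probabilities. Sample complexity and efficient recovery of the parameters remain open.

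## References

[1] L. Asimow and B. Roth. The rigidity of graphs. *Trans. Amer. Math. Soc.*, 245, 1978.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] J. Cruickshank, F. Mohammadi, A. Nixon, and S. Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.

[4] M. A. Cueto, J. Morton, and B. Sturmfels. Geometry of the restricted Boltzmann machine. *Contemp. Math.*, 516, 2010.

[5] S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 14, 1993.

[6] G. Montúfar, N. Ay, and K. Ghazi-Zahedi. Geometry and expressive power of conditional restricted Boltzmann machines. *JMLR*, 16, 2015.

[7] G. Montúfar and J. Morton. Dimension of marginals of Kronecker product models. *SIAM J. Appl. Algebra Geom.*, 1, 2017.

[8] A. Oneto and N. Vannieuwenhoven. Hadamard-Hitchcock decompositions: identifiability and computation. arXiv preprint, 2023.

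[9] T. Osogami and M. Otsuka. Restricted Boltzmann machines modeling human choice. *NIPS*, 2014.

[10] A. Seshadri, A. Peysakhovich, and J. Ugander. Discovering context effects from raw choice data. *ICML*, 2019.

[11] S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B*, 113, 2015.

# Supplementary material

## A Details about the parameter space

### A.1 Semialgebraic sets

Choice probabilities are rational in $\theta$. By the Tarski–Seidenberg theorem, the sets on which our uniqueness statements fail are therefore semialgebraic. We use the following standard facts [2].

- **(F1)** A semialgebraic set has finitely many connected components. It is null if and only if its dimension is less than that of the ambient space. Semialgebraic maps do not increase dimension. If such a map has an image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$.
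- **(F2)** Suppose that a semialgebraic relation provides a witness for each $\theta$ in a non-null set. Then a witness can be chosen as a real analytic function of $\theta$ on some open box.
- **(F3)** If a smooth semialgebraic map has rank less than $d$ throughout a semialgebraic set, the image of that set has dimension less than $d$.

Also, a matrix of rational functions attains its maximal rank on an open set whose complement is null.

### A.2 Möbius motions

Let $\Phi$ map $\theta$ to the odds (3), one for each unordered pair. Differentiating (5) at the identity gives the *Möbius motions*

$$\dot x_A^k=q_k(x_A^k),\qquad \dot y_A^k=q_k(y_A^k),\qquad \frac{\dot w_A}{w_A}=\dot c+\sum_kq_{k2}\,(y_A^k-x_A^k), \tag{6}$$

where $q_k(z)=q_{k0}+q_{k1}z+q_{k2}z^2$. They lie in $\ker d\Phi$ by Lemma 1. We call $\theta$ *regular* if $d\Phi$ has rank $d_n$ at $\theta$.

**Lemma 2.** *The rank of $d\Phi$ is at most $d_n$ everywhere. At a regular point, the motions (6) form a space of dimension $3K+1$, which equals $\ker d\Phi$.*

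*Proof.* Scaling $w$ contributes one dimension to the kernel. A unit whose $2n$ coordinates take at least three values contributes three more, by (6). In any other unit, all $x_A$ equal some $x$, and all $y_A$ equal some $y$. An arbitrary motion of that unit changes $\log R_{AB}$ at the rate

$$\frac{(\dot x_B+\dot y_B)-(\dot x_A+\dot y_A)}{y-x},$$

which a motion of $w$ can cancel. Such a unit contributes $2n>3$ dimensions. The contributions are independent, and both claims follow. ∎

## B Proofs

### Proof of Theorem 1

The Jacobian of the $\log R_{XY}$ with respect to $(\log w,x,y)$ is rational in $(x,y)$. We may therefore bound its maximal rank from below at real points that violate the sign constraints, reading each logarithm as $\log|\cdot|$.

*Step 1: a limiting configuration.* Let $n\ge4K+2$. Name two items $P,Q$, and name $4K$ others $A_k,B_k,C_k,D_k$ for $1\le k\le K$. Call the remaining items extra. For unit $k$, give a type to each item outside block $k$:

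- Type $+$ consists of $P$, the extra items, $A_l,C_l$ for $l<k$, and $B_l,D_l$ for $l>k$.
- Type $-$ consists of $Q$, the items $B_l,D_l$ for $l<k$, and $A_l,C_l$ for $l>k$.

Take five distinct numbers $z_1,\dots,z_5$ for unit $k$, and let its coordinates approach the following values.

| | $A_k$ | $B_k$ | $C_k$ | $D_k$ | type $+$ | type $-$ |
|---|---|---|---|---|---|---|
| $x^k$ | $z_2$ | $z_5$ | $\underline{z_3}$ | $\underline{z_4}$ | $z_1$ | $z_2$ |
| $y^k$ | $\underline{z_1}$ | $\underline{z_2}$ | $z_4$ | $\underline{z_5}$ | $z_3$ | $z_4$ |

Precisely, the five underlined coordinates equal the $z_j$. Each of the other $2n-5$ coordinates is the indicated $z_j$ plus its own offset $e$. This is an invertible linear change of variables.

A difference $y_Y^k-x_X^k$ that vanishes in the limit is, up to sign, a single offset. In that case we say that unit $k$ *marks* $\{X,Y\}$. Unit $k$ marks $2n-5$ distinct pairs, one for each offset:

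- each item of type $+$ with $A_k$ and with $C_k$;
- each item of type $-$ with $B_k$ and with $D_k$;
- the pairs $A_kB_k$, $C_kD_k$, and $B_kD_k$.

No pair is marked by two units. Indeed, between blocks $l<k$, unit $k$ marks $\{A_l,C_l\}\times\{A_k,C_k\}$ and $\{B_l,D_l\}\times\{B_k,D_k\}$, while unit $l$ marks the other eight pairs. The unmarked pairs include

$$PQ,\quad PB_k,\quad PD_k,\quad QA_k,\quad QC_k,\quad A_kC_k,\quad A_kD_k,\quad B_kC_k,$$

and the pairs of $P$ with extra items. They thus form a connected graph on $\mathcal I$.

*Step 2: the rank.* Multiply the column of each offset $e$ by $e$, and let all offsets tend to zero. Up to sign, these columns converge to the indicator vectors of the marked pairs. The other columns have finite limits. The maximal rank is therefore at least $K(2n-5)$ plus the rank of the limiting submatrix with the unmarked rows and the columns of $\log w$ and $z$.

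In that submatrix, the columns of $\log w$ have rank $n-1$ by connectivity. They vanish when the rows are summed around an oriented cycle. Consider the cycles $Q\to A_k\to C_k\to Q$ and $P\to D_k\to A_k\to Q\to P$.

For a unit $l\ne k$, the items on these cycles have only the two types. A step within a type contributes the factor one to (3). Steps from $+$ to $-$ and from $-$ to $+$ contribute reciprocal factors and are equally many. Thus only unit $k$ contributes, and the products of the odds around the two cycles are, up to sign,

$$\frac{(z_1-z_2)(z_3-z_4)}{(z_1-z_3)(z_2-z_4)}\qquad\text{and}\qquad\frac{(z_5-z_1)(z_2-z_4)(z_2-z_3)}{(z_5-z_2)(z_3-z_4)(z_1-z_2)}.$$

The first has a nonzero derivative in $z_1$ and does not involve $z_5$. The second has a nonzero derivative in $z_5$. The cycles therefore add $2K$ to the rank, for a total of $K(2n-5)+(n-1)+2K=d_n$. By Lemma 2, almost every $\theta$ is regular.

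For $n=4K+1$, omit $P$ and the extra items. The unmarked graph is still connected and contains the first cycle of each unit. The rank is at least $K(2n-5)+(n-1)+K=\binom n2$, so the rows are independent. Restricting to a subset of the items proves their independence for smaller $n$. This establishes the dimension.

*Step 3: the classes.* For $n\le4K+1$, the fiber of $\Phi$ through almost every $\theta$ has local dimension $(2K+1)n-\binom n2>3K+1$. A Möbius class has dimension at most $3K+1$, so the fiber contains infinitely many classes.

For $n\ge4K+2$, the image of the nonregular points has dimension less than $d_n$ by (F3). Its preimage is null, because $\Phi$ has rank $d_n$ almost everywhere. Thus, for almost every $\theta$, every point of its fiber is regular. By Lemma 2 and the constant rank theorem, this fiber is a manifold of dimension $3K+1$ in which every Möbius class is open. Each class is then a union of connected components, and there are finitely many by (F1). ∎

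### Proof of Theorem 2

Lemma 1 gives one direction. Suppose that the other fails on a non-null set. By (F2), there is an analytic map $\theta\mapsto\hat\theta$ on an open box such that $\Phi(\hat\theta)=\Phi(\theta)$ and $\hat\theta$ is never Möbius equivalent to $\theta$. We shrink the box whenever needed.

Since $n-1\ge4K+2$, we may assume that $\theta$ and all its restrictions to $n-1$ items are regular. The same then holds for $\hat\theta$, by the chain rule and the upper bound in Lemma 2.

*Step 1: normalization.* Fix two items $P,Q$. The maps $d\Phi(\hat\theta)\circ d\hat\theta$ and $d\Phi(\hat\theta)$ have the same rank. Hence the image of $d\hat\theta$ and the Möbius motions at $\hat\theta$ span the whole space. If $\hat y_P^k=\hat y_Q^k$ held identically, the nonzero form $dy_P^k-dy_Q^k$ would vanish on both, which is impossible.

By analyticity, there is thus a point at which $\hat x_P^k,\hat y_P^k,\hat y_Q^k$ are distinct for every $k$. Near this point, apply to $\hat\theta$ the transformation (5) that returns these $3K$ coordinates and $\hat w_P$ to their values at the point. It is analytic in $\theta$ and close to the identity, so it preserves the sign constraints. We may therefore assume that these coordinates are constant.

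*Step 2: separating the items.* Let $C\notin\{P,Q\}$, and vary one coordinate of $\theta_C$. The odds among the other items do not change. By Lemma 2, the derivative of $\hat\theta$ on $\mathcal I\setminus\{C\}$ is a Möbius motion. Each $q_k$ vanishes at three distinct points, and $\hat w_P$ is constant, so the motion is zero.

From now on, fix $\theta_P$, $\theta_Q$, and $w$. Then $\hat\theta_P$ and $\hat\theta_Q$ are constant. For every other item $A$, the vector $\hat\theta_A$ is a function of $(x_A,y_A)$ alone.

*Step 3: separating the hidden units.* For distinct $A,B\notin\{P,Q\}$, let

$$u=(x_A^1,\dots,x_A^K,y_A^1,\dots,y_A^K),\qquad v=(y_B^1,\dots,y_B^K,x_B^1,\dots,x_B^K).$$

Define $\hat u=\hat u(u)$ and $\hat v=\hat v(v)$ in the same way, and let $J(u)$ and $L(v)$ be their Jacobians. Put $\epsilon_j=1$ for $j\le K$ and $\epsilon_j=-1$ otherwise. Then

$$\log R_{AB}=\log w_A-\log w_B+\sum_{j=1}^{2K}\epsilon_j\log|u_j-v_j|.$$

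Taking mixed derivatives in $u$ and $v$ of $\log R_{AB}=\log\hat R_{AB}$ gives

$$H(u,v)=J(u)^\top H(\hat u,\hat v)\,L(v),\qquad H(u,v)\equiv\operatorname{diag}\Big(\frac{\epsilon_j}{(u_j-v_j)^2}\Big). \tag{7}$$

In particular, $J$ and $L$ are invertible.

Fix $v$ and $v^*$ that differ in every coordinate. By (7), the diagonal matrices $H(u,v)H(u,v^*)^{-1}$ and $H(\hat u,\hat v)H(\hat u,\hat v^*)^{-1}$ are similar. Comparing the positive square roots of their eigenvalues, we find a permutation $\pi$ such that

$$\frac{u_j-v_j^*}{u_j-v_j}=\frac{\hat u_{\pi(j)}-\hat v^*_{\pi(j)}}{\hat u_{\pi(j)}-\hat v_{\pi(j)}}\qquad\text{for all }j. \tag{8}$$

Both sides are positive because of the sign constraints. One of the finitely many permutations works on an open set of $u$, and hence on the whole box by analyticity. The left side of (8) is not constant, so $\hat v^*_{\pi(j)}\neq\hat v_{\pi(j)}$. Solving (8) gives $\hat u_{\pi(j)}=g_j(u_j)$ for a Möbius map $g_j$.

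Exchanging the roles of $u$ and $v$ gives $\hat v_{\pi'(j)}=f_j(v_j)$ for a permutation $\pi'$ and Möbius maps $f_j$. The diagonal entries of (7) are nonzero, which forces $\pi'=\pi$ and

$$\frac{\epsilon_j}{(u_j-v_j)^2}=\frac{\epsilon_{\pi(j)}\,g_j'(u_j)\,f_j'(v_j)}{(g_j(u_j)-f_j(v_j))^2}.$$

This is an identity of rational functions. The left side has a pole along $u_j=v_j$, so $f_j=g_j$. Then (4) gives $\epsilon_{\pi(j)}=\epsilon_j$. Hence $\pi$ permutes $\{1,\dots,K\}$, and

$$\hat x_A^{\pi(k)}=g_k(x_A^k),\qquad \hat y_B^{\pi(k)}=g_k(y_B^k),\qquad 1\le k\le K. \tag{9}$$

*Step 4: one map for all items.* The first identity in (9) shows that $(\pi(k),g_k)_{k\le K}$ is unchanged when $B$ is replaced. The second shows that it is unchanged when $A$ is replaced. There are at least three items outside $\{P,Q\}$, so it is the same for all ordered pairs. Relabel the units so that $\pi(k)=k$.

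The odds among these items now show that $\hat w_A$ is given by (5), with a factor $c$ common to all $A\notin\{P,Q\}$. This factor depends only on $\theta_A$, for every such $A$, and is therefore constant.

Finally, let $X\in\{P,Q\}$ and $B\notin\{P,Q\}$. Write $g_k(z)=(\alpha z+\beta)/(\gamma z+\delta)$. As an identity in $y=y_B^k$, the equality $R_{XB}=\hat R_{XB}$ says that

$$\alpha y+\beta-\hat x_X^k(\gamma y+\delta)\quad\text{is a nonzero constant multiple of}\quad y-x_X^k.$$

Setting $y=x_X^k$ gives $\hat x_X^k=g_k(x_X^k)$. Varying $x_B^k$ instead gives $\hat y_X^k=g_k(y_X^k)$. The value of $R_{XB}$ then forces (5) for $\hat w_X$. Thus $\hat\theta$ is Möbius equivalent to $\theta$, a contradiction. ∎

### Proof of Theorem 3

Let $m=|\mathcal Z|$, and let $\Psi(\theta)=(\Phi(\theta),p(\cdot|\mathcal Z))$. If $m\le3K$, the rank of $d\Psi$ is at most $d_n+m-1\le\dim\Theta-2$. The fiber through almost every $\theta$ then has dimension at least two, whereas a trivial class has dimension one. So the model is not identified, and we may assume $m\ge3K+1\ge4$.

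*Step 1: Möbius motions on $\mathcal Z$.* For each unit, omitting its index, put

$$\Pi=y_{\mathcal Z},\qquad \sigma_A=\frac{\Pi}{\Pi-x_Ay_A},\qquad \tau_A=y_A+\frac{\Pi}{y_A}.$$

Substituting (6) into (2) shows that the unit contributes

$$q_1+r\,\sigma_A+q_2\,\tau_A-\Big(q_2+\frac{q_0}{\Pi}\Big)\sigma_A\tau_A \tag{10}$$

to the derivative of $\log\lambda(A|\mathcal Z)$, where

$$r=q_0\sum_{Y\in\mathcal Z}y_Y^{-1}+(m-2)q_1+q_2\sum_{Y\in\mathcal Z}y_Y.$$

As $m\ne2$, the coefficients of $\sigma_A$, $\tau_A$, and $\sigma_A\tau_A$ vanish together only if $q=0$.

Call $\theta$ *good for* $\mathcal W\subseteq\mathcal Z$ if every Möbius motion that changes all $\log\lambda(A|\mathcal Z)$, $A\in\mathcal W$, at the same rate has $q_1(\cdot)=\dots=q_K(\cdot)=0$. This is a full-rank condition on a matrix that is rational in $(x,y)$. We show that it holds almost everywhere when $|\mathcal W|\ge3K+1$, by giving an example.

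Choose $K$ disjoint triples and one further item in $\mathcal W$. In unit $k$, give the $k$-th triple the $y$-values $2^{3-m}$, $3$, and $5$. Give all other items of $\mathcal I$ the $y$-value $2$ and a common $x$-value. Choose any negative $x$-values for which the four products $xy$ are distinct. Then $\Pi=15$, the four values of $\sigma$ are distinct, and $\tau=8$ exactly at $y=3$ and $y=5$.

Compare the $k$-th triple with the further item. The other units contribute equally to these four items, so (10) for unit $k$ must be constant on them. After subtracting this constant, we have a polynomial of degree at most one in each of $\sigma$ and $\tau$ that vanishes at the four points. The two points with $\tau=8$ make it divisible by $\tau-8$, and the other two make the quotient zero. Hence the polynomial $q_k$ is zero, as required.

*Step 2: failure for $m=3K+1$.* Use the $y$-values above with $\mathcal W=\mathcal Z$. For large $\beta$, put in each unit

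$$\hat\Pi=\prod_{Y\in\mathcal Z}(y_Y+\beta),\qquad x_A=\frac{2\Pi}{y_A}+\beta-\frac{\hat\Pi}{y_A+\beta},$$

and let all $w_A=1$. The last term has order $\beta^{m-1}$, so $x_A+\beta<0$. Both this parameter $\theta$ and its image $\hat\theta$ under $g_k(z)=z+\beta$ thus lie in $\Theta$. They agree on $\mathcal Z$, because

$$\frac{\hat\Pi}{y_A+\beta}-(x_A+\beta)=2\Big(\frac{\Pi}{y_A}-x_A\Big).$$

Moreover,

$$x_Ay_A-x_By_B=\beta(y_A-y_B)\Big(1-\frac{\hat\Pi}{(y_A+\beta)(y_B+\beta)}\Big)$$

is nonzero when $y_A\ne y_B$. Hence $\theta$ is good for $\mathcal Z$. Since $m-1=3K$, transforming $\theta$ by $(g_1,\dots,g_K)$ and evaluating $p(\cdot|\mathcal Z)$ is a local diffeomorphism at the identity.

Take any $\hat\theta'$ near $\hat\theta$, and translate it back by $\beta$. By the implicit function theorem, a further transformation near the identity makes the result agree with $\hat\theta'$ on $\mathcal Z$. It also agrees with $\hat\theta'$ on all pairs. It is not trivially equivalent to $\hat\theta'$, since its $y$-values and their reciprocals are all less than those of $\hat\theta'$ when $\beta$ is large. Uniqueness therefore fails on a neighborhood of $\hat\theta$.

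*Step 3: uniqueness for $m\ge3K+2$.* Suppose that uniqueness fails on a non-null set. By Theorem 2 and (F2), there are Möbius maps $g_k$, analytic in $\theta$ on an open box, such that the parameter $\hat\theta\in\Theta$ given by (5) with $c=1$ agrees with $\theta$ on $\mathcal Z$. At each point, some $g_k$ is neither $z$ nor $1/z$.

By Lemma 2 and Step 1, $\ker d\Psi$ consists almost everywhere of the scalings of $w$. Since $\Psi(\hat\theta)=\Psi(\theta)$, the image of $d\hat\theta$ and the scalings span the whole space at such points. Hence $\theta\mapsto(\hat x,\hat y)$ is a submersion there. We may therefore shrink the box so that $\hat\theta$ is good for $\mathcal Z\setminus\{C\}$ for every $C\in\mathcal Z$. We also assume that the $y$-values within each unit of $\theta$ are distinct.

Vary only $x_C^k$, where $C\in\mathcal Z$. For $A\ne C$, the rate $\hat\lambda(A|\mathcal Z)$ changes only through the maps $g_l$. Its derivative is that of a Möbius motion at $\hat\theta$ with $q_l=\dot g_l\circ g_l^{-1}$. The ratios among these rates equal those for $\theta$, which do not change. Goodness thus shows that no $g_l$ depends on $x_C^k$.

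Direct substitution gives

$$\frac{\hat\lambda(A|\mathcal Z)}{\lambda(A|\mathcal Z)}=\prod_k\left|\frac{N_k(x_A^k,y_A^k)}{(\Pi^k-x_A^ky_A^k)\,\ell_k(y_A^k)}\right|, \tag{11}$$

where, for a unit with $g(z)=(\alpha z+\beta)/(\gamma z+\delta)$ and $\hat\Pi=\hat y_{\mathcal Z}$,

$$N(x,y)=\hat\Pi(\gamma x+\delta)(\gamma y+\delta)-(\alpha x+\beta)(\alpha y+\beta),\qquad \ell(y)=\frac{(\alpha y+\beta)(\gamma y+\delta)}{y}.$$

The ratio (11) is the same for all $A\in\mathcal Z$. It does not depend on $x_C^k$ when $A\ne C$, and hence does not when $A=C$. So $N(x,y_C)$ is proportional to $\Pi-xy_C$ as a polynomial in $x$, which gives $N(\Pi/y_C,y_C)=0$.

The polynomial $yN(\Pi/y,y)$ has degree at most two and has $m$ roots, so it is zero. As $N$ has degree at most one in each variable, it is a constant multiple of $\Pi-xy$. By (11),

$$\prod_k|\ell_k(y_A^k)|=\kappa\qquad\text{for all }A\in\mathcal Z \tag{12}$$

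for some $\kappa>0$.

Each $\ell_k$ is a nonzero combination of $y$, $1$, and $1/y$, and has two parameters up to scale. So (12) involves $2K+1$ parameters, including $\kappa$. If $\ell_k$ is not constant, these parameters and the other units leave at most four possible values for each $y_A^k$. Since $2K+1<m$, this happens only on a null set of $\theta$, by (F1).

At almost every point of the box, every $\ell_k$ is therefore constant. This means $\alpha\gamma=\beta\delta=0$, so $g(z)=az^{\pm1}$ with $a>0$. The identity $N(\Pi/y,y)=0$ says that $g(y)g(\Pi/y)=\hat\Pi$, or $a^2\Pi^{\pm1}=a^m\Pi^{\pm1}$. Thus $a=1$ for every unit, a contradiction. ∎

### Proof of Corollary 1

Choose a core of $4K+3$ items. Take all pairs in the core and one subset of the core of size $3K+2$. Pair each remaining item with $2K+2$ core items. The number of pairs is as stated. By Theorem 3, for almost every $\theta$, any parameter $\hat\theta$ that agrees on this family equals $\theta$ on the core after a trivial equivalence.

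Consider an item $A$ outside the core, and fix $\theta_A$. As a rational function of $\theta_B$, the odds (3) determine $x_A^k$ and $y_A^k$ through their zeros and poles, and then determine $w_A$. For each $\hat\theta_A\ne\theta_A$, agreement on $\{A,B\}$ therefore confines $\theta_B$ to a set of codimension at least one. Agreement on all pairs of $A$ confines the core to a set of codimension at least $2K+2$. Since $\hat\theta_A$ has only $2K+1$ coordinates, the union of these sets is null by (F1). Fubini's theorem completes the proof. ∎

### Proof of Corollary 2

Let $|\mathcal Y|=m-2$. By (2), the odds between $A$ and $B$ in $\mathcal Y\cup\{A,B\}$ are the pairwise odds of the parameter $(w_A,\ x_A^k/y^k_{\mathcal Y},\ y_A^k)$ on $\mathcal I\setminus\mathcal Y$. For almost every $\theta$, Theorem 2 applies to every $\mathcal Y$. For a competing $\hat\theta$, it gives a permutation and Möbius maps for each $\mathcal Y$.

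Suppose that $\mathcal Y'$ arises from $\mathcal Y$ by exchanging one item. At least six items lie outside both sets. For almost every $\theta$, the $y$-values of any four items are distinct within each unit, and their cross-ratios differ between units. Möbius maps preserve cross-ratios and are determined by three points. Hence the permutations and the maps for $\mathcal Y$ and $\mathcal Y'$ coincide, and so they do not depend on $\mathcal Y$.

After relabeling, each unit satisfies

$$\hat y_{\mathcal Y}\,g(x_A/y_{\mathcal Y})=\hat x_A=\hat y_{\mathcal Y'}\,g(x_A/y_{\mathcal Y'})$$

for at least three distinct values of $x_A$. Thus $g(tz)=\hat t\,g(z)$ identically, where $t=y_{\mathcal Y}/y_{\mathcal Y'}$ and $\hat t=\hat y_{\mathcal Y}/\hat y_{\mathcal Y'}$. Almost everywhere $t\ne1$, and comparing fixed points shows that $g$ preserves $\{0,\infty\}$. After a trivial equivalence, $g(z)=az$ with $a>0$. Then $\hat y_A=ay_A$ and $\hat x_A=a^{m-1}x_A$, which is the shift by $\log a$. The odds determine $\hat w$ up to scale. ∎

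### Proof of Proposition 1

Set every $y$-value to $2$, and give identical parameters to all items except one, $A$. By (2), the odds of $A$ against another item in a set of size $m$ are $F(2^{m-1})/G(2^{m-1})$. Here $F$ and $G$ can be any polynomials of degree $K$ with positive leading coefficients and negative roots. Choose them coprime, with simple roots.

On pairs of polynomials of degree at most $K$, the linear map $(F_1,G_1)\mapsto F_1G-FG_1$ has a one-dimensional kernel. It is therefore onto the polynomials of degree at most $2K$, and we can solve

$$F_1G-FG_1=\prod_{j=1}^{2K}(z-2^j).$$

For small $\varepsilon\ne0$, the polynomials $F+\varepsilon F_1$ and $G+\varepsilon G_1$ define another parameter of the same form. Their ratio equals $F/G$ at $z=2^{m-1}$ for $2\le m\le2K+1$, but not for $m=2K+2$. Both parameters choose uniformly from sets without $A$. ∎
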